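# Power-law bounds for the cluster variances of the Fiedler-carpet

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fiedler-carpet of a connected graph represents its vertices by the eigenvectors of the $k-1$ smallest positive normalized Laplacian eigenvalues. Bolla, Winstein, You, Seidl and Abdelkhalek estimate the inner variance of $2^{k-1}$ clusters of the representatives by $(\lambda_1+\dots+\lambda_{k-1})/\lambda_k$. Under the gap condition $\lambda_{k-1}\le\rho\lambda_k$, this can be as large as $\rho(k-1)$. We examine how far the linear growth can be reduced. For every fixed $0<\rho<1$, simple graphs are constructed whose variance is at least $ck^{0.495\rho}$, so no fixed gap gives a bound polylogarithmic in $k$. For fixed $\rho<1/2$, the variance is always $O(k^{(2/\pi)\arcsin\rho}\ln^5k)$, whereas for $\rho>1/2$ it can be linear. For the representation by singular vectors the best exponent is found. If the normalized singular values satisfy $s_{k-1}\ge\varepsilon^\rho$ and $s_k\le\varepsilon$, with fixed $0<\varepsilon<1$ and $0<\rho<1/2$, then the variance is $O(k^\rho\ln^4k)$. Every smaller exponent fails once $\varepsilon$ is small enough.

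**Keywords**: Fiedler-carpet, weighted $k$-means, spectral gap, correspondence analysis, nearly Ramanujan graphs.

*MSC2020*: 05C50, 62H25, 62H30.

## 1 Introduction

Laplacian eigenvectors have been used to divide graphs since the work of Fiedler [7]. In spectral clustering, a gap is located in the spectrum, the vertices are represented by the eigenvectors preceding it, and the representatives are grouped by the weighted $k$-means algorithm. Bolla and Tusnády [2] justified this for one eigenvector: its coordinates form two clusters of total inner variance at most $\lambda_1/\lambda_2$. Kwok, Lau, Lee, Oveis Gharan and Trevisan [9] later used higher eigenvalues to approximate one eigenvector by step functions with more steps.

Several eigenvectors were treated by Lee, Oveis Gharan and Trevisan [10], who obtained improved sparse cuts from eigenvalue ratios of order $\log^2k$. The structure theorems of [14, 11] control the $k$-means objective under an assumption on the multiway conductance. A purely spectral estimate is stated in Theorem 1 of Bolla, Winstein, You, Seidl and Abdelkhalek [3]. They call the $(k-1)$-dimensional representation $X^*_{k-1}$ the *Fiedler-carpet*, and their estimate for $\lambda_{k-1}<\lambda_k$ is

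$$S^2_{2^{k-1}}(X^*_{k-1})\le\frac{\lambda_1+\dots+\lambda_{k-1}}{\lambda_k}.\tag{1}$$

When the first $k-1$ positive eigenvalues are close to $\rho\lambda_k$, the right-hand side is about $\rho(k-1)$. It thus leaves a fixed fraction of the total variance $k-1$ inside the clusters, although there are exponentially many of them. One may hope that, for a wide gap, the sum in (1) can be replaced by its largest term.

We show that this is impossible, but that a large part of the linear growth can be removed. For fixed $0<\rho<1/2$, the worst variance under $\lambda_{k-1}\le\rho\lambda_k$ lies between constant multiples of $k^{0.495\rho}$ and $k^{2\rho/3}$. The regularity based clustering of [3] looks for a gap among the singular values instead. If this gap contains a fixed interval $(\varepsilon,\varepsilon^\rho)$ with $\rho<1/2$, then the best exponent valid for all $\varepsilon$ is exactly $\rho$, apart from logarithmic factors. We know of no earlier lower or upper bound of this power-law type.

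The examples consist of one expander with $k-1$ hubs weakly attached to it. The eigenvectors belonging to the hubs extend into the expander according to the Green function of the regular tree. This function decays slowly enough for the representative of a vertex to record the attachments of many distant vertices, and $2^{k-1}$ centers cannot reproduce that information.

Section 2 collects the notation and the known facts needed. The theorems are stated and proved in Section 3, with technical lemmas deferred to Appendices A and B. Section 4 applies them to rectangular arrays, and Section 5 is a summary.

## 2 Cluster variances versus spectra

Let $G=(V,W)$ be a finite connected edge-weighted graph. Loops are allowed, although the examples in the theorems are simple graphs. The weights are scaled so that the generalized degrees $d_i=\sum_jw_{ij}$ sum to 1. Put $D=\mathrm{diag}(d_i)$ and $T=D^{-1}W$. For maps $Y,Z$ from $V$ into a Euclidean space, write

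$$\langle Y,Z\rangle=\sum_id_i\,Y(i)\cdot Z(i),\qquad\|Y\|^2=\langle Y,Y\rangle.$$

Euclidean length is denoted by $|\cdot|$, and the operator norm by $\|\cdot\|_{\rm op}$. Matrices indexed by $V$ act on such maps coordinatewise, so they commute with matrices acting on the values.

The matrix $T$ is stochastic and self-adjoint for this inner product. Its eigenvalues are $1-\lambda_j$, where $0=\lambda_0<\lambda_1\le\lambda_2\le\dots$ is the spectrum of the *normalized Laplacian* $I-D^{-1/2}WD^{-1/2}$. Their absolute values, rearranged as $1=s_0\ge s_1\ge\dots$, are the singular values of $D^{-1/2}WD^{-1/2}$. Here $s_0$ belongs to the constant eigenvector.

The coordinates of the Fiedler-carpet $X^*_{k-1}:V\to\mathbb R^{k-1}$ are orthonormal eigenvectors of $T$ belonging to $\lambda_1,\dots,\lambda_{k-1}$. Those belonging to $s_1,\dots,s_{k-1}$ give the *singular vector representation* $\widetilde X_{k-1}$.

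The *weighted $m$-variance* of a map $Y$ is

$$S_m^2(Y)=\min_{|\mathcal C|\le m}\sum_id_i\,\mathrm{dist}^2(Y(i),\mathcal C).$$

It depends only on the distribution of $Y$, so it is also defined for finitely supported random vectors. For a fixed support, it is continuous in the probabilities. Appending a constant coordinate does not change it, and

$$|S_m(Y)-S_m(Z)|\le\|Y-Z\|,\qquad S_m(MY)\le\|M\|_{\rm op}S_m(Y).\tag{2}$$

For either representation, let $F:V\to\mathbb R^k$ be obtained by appending the constant coordinate 1. Let $P$ be the orthogonal projection onto the span of the coordinates of $F$. Then $\|F\|^2=k$, and $TF=\Theta F$ with a diagonal matrix $\Theta$.

For $0<\varepsilon<\vartheta<1$, let $\mathcal G(k,\vartheta,\varepsilon)$ be the class of connected graphs for which $k$ eigenvalues of $T$ exceed $\vartheta$ and all the others lie in $(-\varepsilon,\varepsilon)$. In this class the two representations coincide, and

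$$s_{k-1}>\vartheta,\qquad s_k<\varepsilon,\qquad\frac{\lambda_{k-1}}{\lambda_k}<\frac{1-\vartheta}{1-\varepsilon}.\tag{3}$$

For an integer $q\ge2$, put $\varepsilon_q=2\sqrt q/(q+1)$. By Friedman's theorem [8] (see also [5, Theorem 1]), for every $\xi>0$ a uniformly random $(q+1)$-regular graph has $s_1\le\varepsilon_q+\xi$ with probability tending to 1. Its girth exceeds any given number with probability bounded away from 0, as the order tends to infinity [4]. Hence arbitrarily large $(q+1)$-regular graphs have both properties.

## 3 Quantizing the Fiedler-carpet: powers of $k$ instead of $k$

From now on $B>1$ is fixed and

$$m=\lfloor B^{k-1}\rfloor.$$

The case considered in [3] is $B=2$. The positive constants $c,C$ may depend on $B$ and the other fixed parameters, but never on $k$ or the graph.

**Theorem 1.** *Fix $0<\rho<1$, and consider connected graphs with $\lambda_{k-1}\le\rho\lambda_k$, where $k\ge10$.*

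*(a) For every $k$, some simple graph of this kind has*
$$S_m^2(X^*_{k-1})\ge c\,k^{0.495\rho}.$$

*(b) If $\rho<1/2$, then every edge-weighted graph of this kind has*
$$S_m^2(X^*_{k-1})\le C\,k^{(2/\pi)\arcsin\rho}\ln^5k.$$

*(c) If $\rho>1/2$, then for every $k$ some simple graph of this kind has $S_m^2(X^*_{k-1})\ge ck$.*

By convexity, the exponent in (b) is smaller than $2\rho/3$.

**Theorem 2.** *Fix $0<\rho<1$ and $0<\varepsilon<1$, and consider connected graphs with $s_{k-1}\ge\varepsilon^\rho$ and $s_k\le\varepsilon$, where $k\ge10$.*

*(a) If $\beta<\rho$ and $\varepsilon$ is small enough in terms of $\beta$ and $\rho$, then for every $k$ some simple graph of this kind has*
$$S_m^2(\widetilde X_{k-1})\ge c\,k^\beta.$$

*(b) If $\rho<1/2$, then every edge-weighted graph of this kind has*
$$S_m^2(\widetilde X_{k-1})\le C\,k^\rho\ln^4k.$$

*(c) If $\rho>1/2$, then for every $k$ some simple graph of this kind has $S_m^2(\widetilde X_{k-1})\ge ck$.*

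Both parts (a) come from the following construction. It builds approximate eigenvectors from radial sums of independent labels, a device used for graphs of large girth in [6].

**Proposition 3.** *Let $q\ge2$ be an integer, let $\varepsilon_q<\varepsilon<\vartheta<1$, and let*
$$\beta<b_q(\vartheta):=1-\frac{2\,\mathrm{arcosh}(\vartheta/\varepsilon_q)}{\ln q}.$$
*For every $k\ge10$, the class $\mathcal G(k,\vartheta,\varepsilon)$ contains a simple graph with $S_m^2(X^*_{k-1})\ge ck^\beta$.*

*Proof.* By Lemma 7 of Appendix A, it suffices to construct a weighted graph with loops.

*The parameters.* Fix $\mu\in(\vartheta,1)$ with $b:=b_q(\mu)>\beta$, and put

$$x=q^{-1/2}e^{-\mathrm{arcosh}(\mu/\varepsilon_q)}=q^{b/2-1},\qquad g(j)=\frac{x^j}{\mu-x}.$$

Then $x<\mu$ and $1/x+qx=(q+1)\mu$. Consequently,

$$\mu g(0)-g(1)=1,\qquad\mu g(j)=\frac{g(j-1)+q\,g(j+1)}{q+1}\quad(j\ge1).\tag{4}$$

In the infinite $(q+1)$-regular tree, let $|v|$ be the distance of $v$ from a fixed root. Since $qx^2<1$, the sum $\Sigma=\sum_vg(|v|)^2$ is finite. For small $\delta>0$, set

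$$\delta'=\frac\delta{1-\delta},\qquad\mu'=(1-\delta)\mu,\qquad\eta=\frac{1-\mu'}{1-\delta'g(0)}.$$

As $\delta\to0$, we have $\eta\to1-\mu$. So we can fix $\delta$, independently of $k$, such that

$$\delta\le\eta<1,\quad\delta'^2\Sigma\le1,\quad\mu'>\vartheta,\quad1-\eta-\sqrt\delta>\vartheta,\quad\varepsilon_q+2\sqrt\delta<\varepsilon.\tag{5}$$

*The graph.* Fix $k$ and a large integer $R$. Let $\Gamma$ be a $(q+1)$-regular graph on $n$ vertices, with girth greater than $2R+4$ and $s_1\le\varepsilon_q+\sqrt\delta$. Denote its transition matrix by $A$. We will let $n\to\infty$ first, and then $R\to\infty$.

Give the vertices $u$ of $\Gamma$ independent uniform labels $\chi(u)\in\{1,\dots,k-1\}$. The relative frequency of each type of labelled rooted ball of radius $R+1$ has variance $O(1/n)$, because disjoint balls have independent labels. We may therefore fix labellings for which these frequencies converge to the corresponding probabilities in the independently labelled tree. All limits of averages below are computed in that tree.

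Add $k-1$ new vertices, called hubs, and let $n_l$ be the number of vertices with label $l$. Assign weights as follows:

- Every edge of $\Gamma$ has weight $(1-\delta)/(q+1)$.
- Every vertex $u$ of $\Gamma$ is joined to the hub $\chi(u)$ with weight $\delta$.
- The hub $l$ has a loop of weight $\delta n_l(1-\eta)/\eta$.

Before scaling, the vertices of $\Gamma$ have degree 1, and the hub $l$ has degree $\delta n_l/\eta$. Thus $\Gamma$ carries at least half of the volume. The graph is connected, and

$$Tf(u)=(1-\delta)Af(u)+\delta f(\chi(u)),\qquad Tf(l)=(1-\eta)f(l)+\frac\eta{n_l}\sum_{\chi(u)=l}f(u).\tag{6}$$

The matrix $D^{-1/2}WD^{-1/2}$ has diagonal blocks $(1-\delta)A$ and $(1-\eta)I_{k-1}$. Its off-diagonal block has orthogonal columns of length $\sqrt{\delta\eta}\le\sqrt\delta$. The diagonal blocks have $k$ eigenvalues that are at least $1-\eta$, and their other eigenvalues are at most $\varepsilon_q+\sqrt\delta$ in absolute value. By Weyl's inequality and (5), the graph belongs to $\mathcal G(k,\vartheta,\varepsilon)$.

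*Approximate eigenvectors.* Let $K=\lfloor(k-1)/2\rfloor$, and let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$. Put $h_{2j-1}=e_j$ and $h_{2j}=-e_j$, and put $h_{k-1}=0$ if $k-1$ is odd. For a uniform label $l$, the vector $h_l$ has mean zero and covariance $\frac2{k-1}I$. Define

$$U(u)=\sum_{v:\ \mathrm{dist}_\Gamma(u,v)\le R}g(\mathrm{dist}_\Gamma(u,v))\,h_{\chi(v)}.$$

Let $Y(u)=\delta'U(u)$ on $\Gamma$, and $Y(l)=h_l$ on the hubs.

By (4) and the girth condition, $(\mu I-A)U(u)=h_{\chi(u)}+E(u)$. Here $E(u)$ is a radial sum of the vectors $h_{\chi(v)}$ at distances $R$ and $R+1$ from $u$, with coefficients at most $g(R)$ in absolute value. The limiting average of $|E|^2$ is therefore $O((qx^2)^R)$. By (6), $TY-\mu'Y=-\delta E$ on $\Gamma$.

The average of $U$ over the vertices with label $l$ tends to $g(0)h_l$. Hence, at the hub $l$,

$$TY(l)\to\bigl(1-\eta+\eta\delta'g(0)\bigr)h_l=\mu'Y(l).$$

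It follows that, in the iterated limit,

$$\|Y-PY\|\le\frac{\|TY-\mu'Y\|}{\mu'-\varepsilon}\to0.\tag{7}$$

Write $PY=MF$ with a $K\times k$ matrix $M$. For a unit vector $a$, the degree-weighted average of $(a\cdot Y)^2$ tends to $2/(k-1)$ on the hubs, and to at most $2\delta'^2\Sigma/(k-1)$ on $\Gamma$. The convergence is uniform in $a$. For large $n$, therefore,

$$\|M\|_{\rm op}^2=\max_{|a|=1}\|P(a\cdot Y)\|^2\le\frac3{k-1}.\tag{8}$$

*The variance.* The distribution of $U$ tends to that of the tree sum

$$U_R=\sum_{|v|\le R}g(|v|)h_{\chi(v)}.$$

Let $\ell$ be the constant of Lemma 6, let $r$ be the least integer with $q^r\ge\ell k$, and assume $R\ge r$. Let $N_j$ count the vertices with $|v|=r$ whose label is $2j-1$ or $2j$. It is binomial with mean at least $2\ell$, so Chebyshev's inequality gives $\mathbb P(N_j<\ell)\le2/\ell\le1/4$. By Markov's inequality, with probability at least $1/2$ there are at least $K/2\ge k/5$ indices $j$ with $N_j\ge\ell$.

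Condition on all labels with $|v|\ne r$, and on the numbers $\lceil\chi(v)/2\rceil$ with $|v|=r$. Then $U_R$ is a fixed vector plus $g(r)Z$, where the coordinates of $Z$ are independent and $Z_j$ is a sum of $N_j$ independent uniform signs. Lemma 6 applies on the event just described, whatever the centers are. Thus, for all $R\ge r$,

$$S_m^2(U_R)\ge\frac{k\,g(r)^2}{20}.$$

Since $\Gamma$ carries at least half of the volume, $S_m^2(Y)\ge\delta^2k\,g(r)^2/40-o(1)$. Now (2), (7) and (8) show that, for sufficiently large $R$ and $n$,

$$S_m^2(F)\ge\frac{k-1}3\cdot\frac{\delta^2k\,g(r)^2}{80}.$$

Finally, $g(r)^2=g(0)^2(q^r)^{b-2}\ge g(0)^2(q\ell k)^{b-2}$. Hence $S_m^2(F)\ge ck^b\ge ck^\beta$. ∎

The upper bounds use a function of $T$ that suppresses the eigenvalues beyond the gap and has small absolute row sums. A similar balance between Euclidean decay and stochasticity appears in Naor [13]. The row sums are exploited here through Maurey's sampling argument [15].

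**Proposition 4.** *Fix $0<\varepsilon<\vartheta<1$ with $\gamma:=\vartheta^2-\varepsilon>0$. Suppose that $k\ge10$, $s_{k-1}\ge\vartheta$ and $s_k\le\varepsilon$. Let $\psi$ be a real function with $|\psi|\ge1$ at the $k$ eigenvalues of $T$ of largest absolute value, and $|\psi|\le\zeta$ at the others. If the absolute row sums of $\Psi=\psi(T)$ are at most $\kappa$, then*
$$S_m^2(\widetilde X_{k-1})\le C(\kappa^2+k\zeta^2)\ln^4k,$$
*where $C$ depends only on $\gamma$ and $B$.*

*Proof.* Since $\kappa\ge1$ and $S_m^2(F)\le k$, we may assume that $k$ is large. For a finite set $\mathcal D$ of unit vectors and $y$ in its span, put

$$|y|_{\mathcal D}=\min\Bigl\{\sum_{u\in\mathcal D}|a_u|:\ y=\sum_{u\in\mathcal D}a_uu\Bigr\}\ge|y|.$$

Such a $y$ is the mean of a random vector of the form $\pm|y|_{\mathcal D}u$ with $u\in\mathcal D$. Averaging $r$ independent copies shows that $y$ is within $|y|_{\mathcal D}/\sqrt r$ of the span of at most $r$ elements of $\mathcal D$.

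Take $r=\lfloor k\ln B/(5\ln k)\rfloor$. Lemma 9 of Appendix B provides a number $J=O(\ln^3k)$, a set $\mathcal D$ of at most $Jk$ unit vectors, and a map $H:V\to\mathbb R^k$ with

$$\sum_id_i|H(i)|_{\mathcal D}^2\le4Jk.$$

Moreover, $F-PH$ takes its values in a subspace $\mathcal L$ of dimension less than $r$. We have

$$\psi(\Theta)F=\Psi F=\Psi(F-PH)+\Psi H-\Psi(I-P)H.$$

The first term on the right takes its values in $\mathcal L$. The last has squared norm at most $4Jk\zeta^2$. For the middle term, the Cauchy–Schwarz inequality and $d_i|\Psi_{ij}|=d_j|\Psi_{ji}|$ give

$$\sum_id_i|\Psi H(i)|_{\mathcal D}^2\le\kappa\sum_{i,j}d_i|\Psi_{ij}|\,|H(j)|_{\mathcal D}^2\le4Jk\kappa^2.$$

Let $\mathcal U$ be the union of the subspaces $\psi(\Theta)^{-1}(\mathcal L+\mathrm{span}\{u_1,\dots,u_r\})$ with $u_1,\dots,u_r\in\mathcal D$. There are at most $(Jk)^r$ of them, each of dimension at most $2r$. Since $\psi(\Theta)^{-1}$ is a contraction,

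$$\sum_id_i\,\mathrm{dist}^2(F(i),\mathcal U)\le8Jk\Bigl(\frac{\kappa^2}r+\zeta^2\Bigr)\le C(\kappa^2+k\zeta^2)\ln^4k.$$

Lemma 10 replaces $\mathcal U$ by a finite set of centers at an additional cost of $6/\gamma$. For large $k$, the number of centers is at most

$$1+\frac{2k^2}\gamma(Jk)^r(3k)^{2r}\le1+\frac{2k^2}\gamma k^{4r}\le1+\frac{2k^2}\gamma B^{4k/5}\le m.\qquad∎$$

*Proof of Theorem 2.* Put $\vartheta=\varepsilon^\rho$.

(a) Let $q\ge2$ be the least integer with $\varepsilon_q<\varepsilon$. As $\varepsilon\to0$, we have $\varepsilon_q\sim\varepsilon$, $\ln q\sim2\ln(1/\varepsilon)$ and $\mathrm{arcosh}(\vartheta/\varepsilon_q)\sim(1-\rho)\ln(1/\varepsilon)$. Hence $b_q(\vartheta)\to\rho$, and Proposition 3 applies.

(b) Here $\vartheta^2>\varepsilon$. Apply Proposition 4 with $\psi(z)=(z/\vartheta)^p$, where $p=\lceil\ln k/(2\ln(1/\varepsilon))\rceil$. We may take $\kappa=\vartheta^{-p}$ and $\zeta=(\varepsilon/\vartheta)^p$. Then $k\zeta^2\le\kappa^2\le\vartheta^{-2}k^\rho$.

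(c) We show that, whenever $\vartheta^2<\varepsilon<\vartheta$, the class $\mathcal G(k,\vartheta,\varepsilon)$ contains a simple graph of variance at least $ck$. Choose $\mu>\vartheta$ with $\mu^2<\varepsilon$.

Take $\ell$ signs, with $\ell$ as in Lemma 6. In one step, independently keep each sign with probability $\mu$ and resample it otherwise. The sum of the signs is an irreducible reversible Markov chain on $\ell+1$ states. Its eigenvectors are the elementary symmetric polynomials of the signs, with eigenvalues $1,\mu,\dots,\mu^\ell$.

Run $k-1$ independent copies simultaneously. The resulting weighted graph has the eigenvalue 1 once, the eigenvalue $\mu$ with multiplicity $k-1$, and all other eigenvalues in $(0,\mu^2]$. Its Fiedler-carpet is the vector of the $k-1$ sums, divided by $\sqrt\ell$. Lemma 6 gives variance at least $k/(10\ell)$, and Lemma 7 makes the graph simple. ∎

*Proof of Theorem 1.* (a) Take $q=2$ and $a=\frac12\ln2$, so that $1/\varepsilon_2=\cosh a$. For $\vartheta_0=1-\rho(1-\varepsilon_2)$, we have $\vartheta_0/\varepsilon_2=\cosh a-\rho(\cosh a-1)$. By the concavity of arcosh,

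$$b_2(\vartheta_0)\ge\rho\,\frac{\cosh a-1}{a\sinh a}=\rho\,\frac{6-4\sqrt2}{\ln2}>0.495\rho.$$

Choose $\varepsilon$ slightly above $\varepsilon_2$ and put $\vartheta=1-\rho(1-\varepsilon)$. Then still $b_2(\vartheta)>0.495\rho$, so Proposition 3 and (3) give the claim.

(b) The spectrum of $\Delta=(I-T)/\lambda_k$ lies in $[0,\rho]\cup[1,\infty)$, and $e^{-t\Delta}$ is stochastic for $t\ge0$. The graph with weight matrix $De^{-\Delta}$ has the same degrees as $G$, and its singular vector representation is the Fiedler-carpet of $G$. Proposition 4 applies to this graph with $\vartheta=e^{-\rho}$ and $\varepsilon=e^{-1}$. It remains to choose $\Psi$ as a function of $\Delta$.

We may assume that $\nu:=\frac1\pi\ln k\ge1$. Put $\sigma=1/(2\nu)$ and

$$\phi(z)=\frac{\cosh(\nu\arccos z)}{1+z}.$$

The boundary values of the principal arccos on the two sides of $[1,\infty)$ are $\pm i\,\mathrm{arcosh}\,z$. Since cosh is even, $\phi$ is analytic outside $(-\infty,-1]$. Moreover,

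$$|\phi|\le1\ \text{ on }[1,\infty),\qquad\phi\ge\tfrac13e^{\nu\arccos\rho}\ \text{ on }[0,\rho].$$

Suppose that $\mathrm{Re}\,z>-\sigma$. The identity $\mathrm{Re}\cos(u+iv)=\cos u\cosh v$ gives

$$0\le\mathrm{Re}\arccos z\le\frac\pi2+\arcsin\sigma\le\frac\pi2+\frac1\nu.$$

Hence $|\phi(z)|\le e\sqrt k/|1+z|$ in this half-plane. The Paley–Wiener theorem [16, Theorem 19.2] now represents $\phi$ there as $\phi(z)=\int_0^\infty e^{-tz}f(t)\,dt$, where

$$\int_0^\infty e^{2\sigma t}|f(t)|^2dt=\sup_{u>-\sigma}\frac1{2\pi}\int_{\mathbb R}|\phi(u+iv)|^2dv\le e^2k.$$

By the Cauchy–Schwarz inequality, $\int_0^\infty|f|\le e\sqrt{\nu k}$. This also bounds the absolute row sums of $\phi(\Delta)=\int_0^\infty f(t)e^{-t\Delta}dt$.

We can thus take $\zeta=3e^{-\nu\arccos\rho}$, $\Psi=\zeta\phi(\Delta)$ and $\kappa=e\zeta\sqrt{\nu k}$. Then

$$\kappa^2+k\zeta^2=9(e^2\nu+1)\,k^{(2/\pi)\arcsin\rho},$$

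and (b) follows.

(c) As $\vartheta\to1$, the ratio $(1-\vartheta)/(1-\vartheta^2)$ tends to $1/2$. So there are parameters $\vartheta^2<\varepsilon<\vartheta$ with $(1-\vartheta)/(1-\varepsilon)\le\rho$. Use (3) and the graphs from the proof of Theorem 2(c). ∎

We add three comments.

- Theorem 1(a) rules out replacing the sum in (1) by $k^{o(1)}\lambda_{k-1}$. This remains so if an arbitrarily wide fixed gap is assumed and $2^{k-1}$ is replaced by $B^{k-1}$.
- For fixed $\rho<1/2$ and large $k$, Theorem 1(b) improves (1) whenever the right-hand side of (1) exceeds $k^{2\rho/3}$. It need not do so if most of the $\lambda_j$ are much smaller than $\lambda_{k-1}$.
- Estimate (1) serves here only for comparison. For $k>2$, the last step of its proof in [3] bounds an $\ell_1$-distance by the Euclidean one, so we have not relied on it.

## 4 Application to rectangular arrays

Let $N$ be a non-degenerate contingency table, such as a migration table in [3], with entries summing to 1. Let $D_{row}$ and $D_{col}$ be the diagonal matrices of its margins, and let $1=s_0>s_1\ge\dots$ be the singular values of $N_D=D_{row}^{-1/2}ND_{col}^{-1/2}$. Correspondence analysis represents the rows by the first $k-1$ nontrivial left singular vectors, multiplied by $D_{row}^{-1/2}$. The columns are treated likewise.

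**Corollary 5.** *Fix $0<\rho<1/2$ and $0<\varepsilon<1$. If $k\ge10$, $s_{k-1}\ge\varepsilon^\rho$ and $s_k\le\varepsilon$, then the weighted $m$-variances of the row and column representatives are at most $Ck^\rho\ln^4k$. For every $\beta<\rho$ and all sufficiently small $\varepsilon$, the statement is false with $k^\beta$ in place of $k^\rho$.*

*Proof.* The graph with weight matrix $ND_{col}^{-1}N^\top$ has degree matrix $D_{row}$ and normalized weight matrix $N_DN_D^\top$. Its singular values are the $s_j^2$, and its representatives are those of the rows. Apply Theorem 2(b) with $\varepsilon^2$ in place of $\varepsilon$, and argue symmetrically for the columns. For the last assertion, take as tables the adjacency matrices given by Theorem 2(a) for an exponent between $\beta$ and $\rho$. ∎

## 5 Summary

We studied the worst inner variance of $2^{k-1}$ clusters under a fixed spectral gap.

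- No fixed ratio $\rho$ in $\lambda_{k-1}\le\rho\lambda_k$ keeps the variance bounded. Simple graphs attain $ck^{0.495\rho}$.
- For $\rho<1/2$, the linear worst case of (1) can be reduced to $O(k^{2\rho/3})$. This determines the Laplacian exponent within a factor of $1.35$. Its exact value is not determined here.
- For a singular value gap containing $(\varepsilon,\varepsilon^\rho)$ with $\rho<1/2$, the best exponent valid for all fixed $\varepsilon$ is exactly $\rho$, apart from logarithmic factors. This holds for graphs and for contingency tables.

## Appendix A

These two lemmas are used in the lower bounds. Recall that $m\le B^k$.

**Lemma 6.** *Let $\ell=\lceil4e^2(2B)^{10}\rceil$. Suppose that a finitely supported random vector $Z$ has $t\ge k/5$ independent coordinates, each of which is a sum of at least $\ell$ independent uniform signs. Then $S_m^2(Z)\ge k/10$.*

*Proof.* By (2), any further coordinates may be discarded. Each $Z_j$ is supported on a translate of $2\mathbb Z$, and its atoms have probability at most $\ell^{-1/2}$. For every real $a_j$, comparison with an integral gives

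$$\mathbb E\,e^{-(Z_j-a_j)^2}\le\ell^{-1/2}\Bigl(1+\frac{\sqrt\pi}2\Bigr)\le\frac2{\sqrt\ell}.$$

Hence, for every center $a$,

$$\mathbb P(|Z-a|^2\le t)\le(2e/\sqrt\ell)^t\le(2B)^{-k}.$$

For any $m$ centers, with probability at least $1/2$ the squared distance from $Z$ to all of them exceeds $t$. Thus $S_m^2(Z)\ge t/2$. ∎

**Lemma 7.** *For every $G\in\mathcal G(k,\vartheta,\varepsilon)$, the same class contains simple graphs whose values of $S_m(X^*_{k-1})$ are arbitrarily close to that of $G$.*

*Proof.* Replace each vertex by a block of $t$ vertices. Join distinct vertices of the blocks $i$ and $j$ independently with probability $w_{ij}$, also when $i=j$. Let $t\to\infty$ with $G$ fixed.

The centered adjacency matrix $E$ satisfies $\mathbb E\,\mathrm{tr}E^4=O(t^3)$, so $\|E\|_{\rm op}=o(t)$ in probability. By Hoeffding's inequality, with probability tending to 1 all degrees in block $i$ are $(1+o(1))td_i$, uniformly. We can therefore choose realizations with these degrees whose normalized adjacency matrices differ by $o(1)$ in operator norm from

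$$(D^{-1/2}WD^{-1/2})\otimes\tfrac1t\mathbf 1\mathbf 1^\top.$$

The spectrum of this matrix consists of that of $T$ and additional zeros. For large $t$, the realizations thus satisfy the strict eigenvalue conditions. They are connected, because the eigenvalue 1 stays simple.

Because of the gap, the projections onto the top $k$ eigenvectors also differ by $o(1)$. Hence, after a rotation, the new map $F$ differs in norm by $o(1)$ from the old one extended as a constant to each block. The distribution of this extension tends to that of the old map, and (2) finishes the proof. ∎

## Appendix B

Throughout this appendix, $k\ge10$, $s_{k-1}\ge\vartheta$, $s_k\le\varepsilon$ and $\gamma=\vartheta^2-\varepsilon>0$. The map $F$ belongs to the singular vector representation.

The first lemma finds $k$ lines that capture a definite part of any large projection of $F$. It uses the normalized tensor square, as in [1], and the isotropy of the representatives, as in [10].

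**Lemma 8.** *Let $\Pi$ be an orthogonal projection of $\mathbb R^k$ of rank $t\ge1$, and let $Z=\Pi F$. There are unit vectors $u_1,\dots,u_k$ with*
$$\sum_id_i\max_p\,(u_p\cdot Z(i))^2\ge\frac{\gamma^8t^3}{8k^2}.$$

*Proof.* Define the matrix-valued map $Q=ZZ^\top/|Z|$, with $Q=0$ where $Z=0$. With the Frobenius norm on its values, $\|Q\|^2=\|Z\|^2=t$. For a vertex $i$ and a unit vector $a$, the Cauchy–Schwarz inequality gives

$$(a\cdot TZ(i))^2\le\bigl(a^\top(TQ)(i)\,a\bigr)\,(T|Z|)(i).$$

Thus $|TZ|^2\le|TQ|\cdot T|Z|$ pointwise. Since $TZ=\Pi\Theta F$ and $T$ is a contraction,

$$\vartheta^2t\le\|TZ\|^2\le\|TQ\|\sqrt t\le(\|PQ\|+\varepsilon\sqrt t)\sqrt t.$$

Hence $\|PQ\|^2\ge\gamma^2t$.

Put $\omega_i=d_i|Z(i)|^2$, so that $\sum_i\omega_i=t$. For vertices where $Z\ne0$, let $c_{ij}$ be the squared cosine of the angle between $Z(i)$ and $Z(j)$. Sums involving $c_{ij}$ run over these vertices. We have

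$$\|PQ\|^2=\sum_{i,j}d_id_j\,(F(i)\cdot F(j))\,|Z(i)|\,|Z(j)|\,c_{ij},\qquad\sum_{i,j}d_id_j(F(i)\cdot F(j))^2=k.$$

With $\tau=\gamma^4t/(2k)$, the Cauchy–Schwarz inequality therefore gives

$$\sum_{i,j}\omega_i\omega_jc_{ij}^2\ge\frac{\gamma^4t^2}k=2\tau t.$$

Orthonormality of the coordinates of $F$ gives $\sum_j\omega_jc_{ij}=1$. Let $y_i=\sum_{j:\,c_{ij}\ge\tau}\omega_j$. Then $\sum_j\omega_jc_{ij}^2\le\tau+\min(1,y_i)$, whence

$$\sum_i\omega_i\min(1,y_i)\ge\tau t.$$

Sample $k$ vertices independently from the distribution $\omega/t$, and let $u_1,\dots,u_k$ be the directions of their $Z$-values. For a given $i$, the probability that some sampled $j$ has $c_{ij}\ge\tau$ is

$$1-(1-y_i/t)^k\ge1-e^{-y_i}\ge\tfrac12\min(1,y_i).$$

The expectation of the sum in the statement is consequently at least $\tau^2t/2=\gamma^8t^3/(8k^2)$. ∎

Next, Lemma 8 is applied greedily, in the manner of matching pursuit [12].

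**Lemma 9.** *Let $1\le r\le k$. There are an integer $1\le J\le32\gamma^{-8}(k/r)^3$, a set $\mathcal D$ of at most $Jk$ unit vectors, and a map $H:V\to\mathrm{span}\,\mathcal D$ with*
$$\sum_id_i|H(i)|_{\mathcal D}^2\le4Jk,$$
*such that $F-PH$ takes its values in a subspace of dimension less than $r$.*

*Proof.* Starting from $M_0=I$, we construct maps $H_j$ and $k\times k$ matrices $M_j$ with

$$M_jF=M_{j-1}F-PH_j.$$

Suppose that $M_{j-1}$ has at least $r$ singular values above $1/2$. Let $\Pi$ be the projection onto the corresponding right singular vectors. Then $\Pi=M'M_{j-1}$ for a matrix with $\|M'\|_{\rm op}\le2$.

Let $Z'(i)$ be the projection of $\Pi F(i)$ onto the nearest of the $k$ lines given by Lemma 8. Then

$$\sigma_j:=\|Z'\|^2=\langle Z',\Pi F\rangle\ge\frac{\gamma^8r^3}{8k^2}.$$

Put $H_j=\frac14M'^\top Z'$. This map takes its values in $k$ lines through the origin. It satisfies $\|H_j\|^2\le\sigma_j/4$ and $\langle H_j,M_{j-1}F\rangle=\sigma_j/4$. Therefore

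$$\|M_jF\|^2\le\|M_{j-1}F\|^2-\sigma_j/4.$$

As $\|M_0F\|^2=k$, the process stops after $J\le32\gamma^{-8}(k/r)^3$ steps, and $\sum_j\|H_j\|^2\le k$.

At that point $M_J=E_0+E_1$, where $\|E_0\|_{\rm op}\le1/2$ and $\mathrm{rank}\,E_1<r$. Set

$$H=\sum_{j=1}^J(I-E_0)^{-1}H_j.$$

From $F=M_JF+P\sum_jH_j$ we get $F-PH=(I-E_0)^{-1}E_1F$, which has the required range. Let $\mathcal D$ consist of unit direction vectors of the at most $Jk$ lines containing the values of the summands of $H$. Then $|H(i)|_{\mathcal D}\le2\sum_j|H_j(i)|$, and the Cauchy–Schwarz inequality gives the norm bound. ∎

The lengths of the representatives may range over arbitrarily many orders of magnitude. The last lemma shows that polynomially many of these carry all but a bounded part of $\|F\|^2$, so subspaces can be replaced by finite nets.

**Lemma 10.** *Let $\mathcal U$ be a union of $N$ linear subspaces of $\mathbb R^k$, each of dimension at most $p$. There is a set $\mathcal C$ of at most $1+2\gamma^{-1}k^2N(3k)^p$ points with*
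$$\sum_id_i\,\mathrm{dist}^2(F(i),\mathcal C)\le\sum_id_i\,\mathrm{dist}^2(F(i),\mathcal U)+\frac6\gamma.$$

*Proof.* Put $a_i=|F(i)|\ge1$. For $u\in[0,k)$, divide $V$ into the layers

$$V_l=\{i:\ u+lk\le\ln a_i<u+(l+1)k\},\qquad l\in\mathbb Z.$$

For uniform $u$, the vertices $i,j$ are separated with probability at most $|\ln(a_i/a_j)|/k$. The inequality $|y|\le\cosh y$ gives $a_ia_j|\ln(a_i/a_j)|\le(a_i^2+a_j^2)/2$. Since $\sum_{i,j}w_{ij}a_i^2=k$, some $u$ satisfies

$$\sum_l\ \sum_{i\in V_l,\ j\notin V_l}w_{ij}a_ia_j\le1.\tag{9}$$

Fix this $u$. Let $F_l$ equal $F$ on $V_l$ and 0 elsewhere, and put $\alpha_l=\|F_l\|^2$. A function $f$ supported on $V_l$ has $\|Pf\|^2\le\alpha_l\|f\|^2$, by the Cauchy–Schwarz inequality. Hence $\|PF_l\|\le\alpha_l$. Let $\Omega$ be the diagonal matrix of the signs of $\Theta$. Splitting $F=F_l+(F-F_l)$, we obtain

$$\vartheta\alpha_l\le\langle\Omega F_l,TF\rangle\le\alpha_l^2+\varepsilon\alpha_l+\sum_{i\in V_l,\ j\notin V_l}w_{ij}a_ia_j.$$

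Call a layer light if $\alpha_l\le\gamma/2$. Since $\vartheta-\varepsilon\ge\gamma$, inequality (9) shows that the $\alpha_l$ of the light layers sum to at most $2/\gamma$. Assign their vertices to the center 0.

At most $2k/\gamma$ layers remain. Divide each into $k$ shells of the form $\{i:\ t/e\le a_i<t\}$. For each shell and each of the $N$ subspaces, put into $\mathcal C$ a $(t/k)$-net of the ball of radius $t$ in that subspace. By comparison of volumes, $(3k)^p$ points suffice for each net.

For a vertex $i$ in the shell, project $F(i)$ onto the nearest subspace and round within that subspace. The squared error is at most $\mathrm{dist}^2(F(i),\mathcal U)+e^2a_i^2/k^2$. The total additional cost is therefore at most $2/\gamma+e^2/k\le6/\gamma$. ∎
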